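# What Is Structure Worth? The Cost of Imitating a Structural Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** S'MoRE routes each token through a tree built from a small pool of shared experts. Its known guarantee counts the trees that give distinct outputs at one token, a number Γ called structural flexibility. This leaves open whether an ordinary network of similar size computes the same function. We answer that question in two models of computation.

Over the reals, suppose the router has a smooth activation such as SiLU or GELU. For almost every choice of weights and any token distribution with a density, competitors of bounded size built from arithmetic, comparisons, exp, log, √ and erf have a positive error floor unless their smooth operations cost at least N per token. Here N ≥ log₂Γ is explicit, and the competitors may have any depth and routing. The floor is not quantified, and if the experts use ReLU, the tokens must leave no node of the tree entirely inactive. It follows that, for fixed L, approximating an L-layer S'MoRE with P parameters arbitrarily well takes Θ(P^L) operations in the worst case.

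In finite precision, with ReLU activations and polynomially many layers, parameters and bits, S'MoRE decides exactly PSPACE/poly. Linear propagation gives exactly PP/poly, and top-1 or parent-only routing gives exactly P/poly. Thus S'MoRE has a superpolynomial parameter advantage over dense networks at constant margin if and only if PSPACE ⊄ P/poly.

## 1 Introduction

Mixture-of-Experts (MoE) designs are often motivated by counting. Splitting experts into smaller ones increases the number of subsets that a router can select (Dai et al., 2024). S'MoRE (Zeng et al., 2025) lets the router also decide how the selected experts are connected. The resulting number of distinguishable trees, Γ, can be doubly exponential in the number of layers, while the parameter count stays close to that of a low-rank adapter.

The purpose of such a count is to suggest that a few experts can do the work of a much larger model. The count does not establish this. It fixes one token and varies the tree, whereas a deployed model fixes its router and varies the token. It also says nothing about a competitor that obtains the same outputs by other means.

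We therefore ask how large another model must be to imitate a given S'MoRE. A convincing answer should allow competitors of any depth, since otherwise a gain attributed to structure might only be a gain from depth.

**Proposed work.** We study S'MoRE with its own softmax router, whose parameters are included in the budget.

1. *The routed tree cannot be compressed* (Theorem 4.1). With a smooth router, almost every S'MoRE needs smooth cost at least N ≥ log₂Γ to be approximated arbitrarily well in real arithmetic. For ReLU experts, this holds on tokens that leave no node inactive. For common activations the bound is tight up to the number of hidden units in the router.
2. *The number of layers is an exponent* (Theorem 4.3). In the same setting and for fixed L, the worst-case cost of imitating P parameters in L layers is Θ(P^L). Dense networks and stacked MoEs of any depth therefore need Ω(P^L) parameters.
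3. *Finite-precision power has an exact description* (Theorem 4.4). With ReLU routers and polynomial resources, the full design and its ablations give PSPACE/poly, PP/poly and P/poly.

The first two results need no complexity assumption, but they concern very small errors. Proposition 4.7 explains this restriction: a superpolynomial gap at error 2^(−poly(P)) would prove PSPACE ⊄ P/poly.

## 2 Related Work

**Expressive power of MoE.** Zeng et al. (2025, Theorems 3.3 and 3.4; 4.3 and 4.4 in the first arXiv version) compare the structural flexibility of flat and layered mixtures. Feng et al. (2026) extend structural aggregation to directed acyclic graphs. Boix-Adsera and Rigollet (2025) turn a count of routing choices into a constant-error separation between single MoE layers with equal active size. Wang and E (2025) give approximation rates for deep MoEs, and Su et al. (2026) count their regions. Santoni (2026) separates sparse from dense computation through the amount of stored information. We know of no earlier separation in *total* parameters between an MoE architecture and networks of unrestricted depth.

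**Depth and weight sharing.** Telgarsky (2016) separates deep networks from shallow ones. Liang and Chen (2026) determine how repeated sequential calls can replace parameters in ReLU networks. Theorem 4.3 has a different form: the model with shared weights has constant depth, and its competitor may be much deeper. Proposition 4.7 follows the barrier arguments of Vardi et al. (2021).

**Differential algebra.** Smooth networks are known to satisfy algebraic differential equations (Filom et al., 2020; Yarotsky, 2023). Fefferman (1994) and Vlačić and Bölcskei (2021) prove identifiability results, which compare networks having the same activation and exactly equal outputs. We allow other activations, multiplication, branching and limits with unbounded weights. Our competitor model resembles the computation trees of Grigoriev and Vorobjov (1996). Our use of independent exponentials follows Kolchin (1968) and Ax (1971), although we need only an elementary case. The Jacobian in Lemma A.2 is the observability matrix of Hermann and Krener (1977).

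**Complexity of trees.** Evaluating succinctly described game trees characterizes PSPACE (Stockmeyer and Meyer, 1973; Chandra et al., 1981), and marginalizing a product of conditional probabilities is a counting problem (Roth, 1996). Theorem 4.4 realizes these classical constructions with S'MoRE's router and propagation rule.

## 3 Preliminaries

**S'MoRE formulation.** There are L pools of experts, indexed by ℓ = 0, …, L−1. Pool ℓ has $s_\ell\ge2$ experts and fanout $1\le f_\ell\le s_\ell$. Expert i consists of a matrix $B_\ell^iA_\ell^i\in\mathbb R^{d_{\ell+1}\times d}$ and a key $k_\ell^i$. Ranks, widths and key dimensions are arbitrary positive integers.

A node is a sequence of experts taken from pools L−1, L−2, and so on. The root ∅ is the empty sequence, and leaves have length L. A node $v=(i_{L-1},\dots,i_{\ell+1})$ chooses its children from pool ℓ. For a token $x\in\mathbb R^d$, it computes

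$$q_v=\mathrm{MLP}_\ell\big(x_{\rm down},k_{L-1}^{i_{L-1}},\dots,k_{\ell+1}^{i_{\ell+1}}\big),\qquad z_{v,i}=\langle k_\ell^i,q_v\rangle,\qquad \alpha_v=\mathrm{softmax}(z_v).\tag{1}$$

Here $x_{\rm down}$ is a learned linear projection of x. Each MLP has biases and one hidden layer of h units with activation φ. The softmax is over the whole pool.

Let C(v) index the $f_\ell$ largest logits, with ties broken by index. Propagation follows

$$x_v=\sum_{i\in C(v)}\alpha_{v,i}\,\sigma\big(B_\ell^iA_\ell^ix+W_\ell x_{vi}\big),\qquad \Phi_\theta(x)=c^\top x_\varnothing.\tag{2}$$

The activation σ acts coordinatewise, and the W term is absent when ℓ = 0. The vector $\theta\in\mathbb R^P$ contains all expert and router parameters. We consider one output coordinate, so our lower bounds also apply to vector outputs. The gate is *dense* if $f_\ell=s_\ell$ for all ℓ.

**Two counts.** Put $F_\ell=\prod_{j\ge\ell}f_j$ and $F_L=1$. Exactly $F_{\ell+1}$ nodes of the routed tree choose from pool ℓ. Structural flexibility and our count N are

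$$\Gamma=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}},\qquad N=\sum_{\ell=0}^{L-1}F_{\ell+1}(s_\ell-1).\tag{3}$$

Since $\binom sf\le2^{s-1}$, we have N ≥ log₂Γ. If all pools have size s and fanout s/2, then N/log₂Γ tends to 1 as s grows. For the dense gate, $N=\prod_\ell s_\ell-1$.

**Competitors.** A *program* is a finite computation tree. Each instruction does one of the following:

- applies +, −, × or ÷;
- applies exp, log, √ or erf;
- branches on whether a value is positive.

Operands are inputs, earlier values or arbitrary real constants. Each leaf returns a value. Divisors must be nonzero, and arguments of log and √ must be positive. An undefined computation counts as an error.

The *smooth cost* of a path is its number of exp, log and √ instructions, plus twice its number of erf instructions. Let Prog(T,k) contain the programs in which every path has at most T instructions and smooth cost at most k.

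We call identity, ReLU, sigmoid, tanh, softplus, SiLU and GELU the *standard activations*. A *conventional network* with M parameters is one whose forward pass is a program with O(M) instructions per token. With standard activations and untied weights, this includes dense networks of any depth, gated linear units, normalization layers, and flat or stacked top-k MoEs.

## 4 Model Capacity

### 4.1 The Routed Tree Cannot Be Compressed

**Assumption S.** The router has h ≥ 2. Its activation φ is real-analytic, and φ″ is integrable and not identically zero. The activation σ is either ReLU or a real-analytic function with σ(0) = 0 and σ′(0) ≠ 0.

For example, φ may be sigmoid, tanh, softplus, SiLU or GELU, and σ may be identity, ReLU, tanh, SiLU or GELU.

When σ is ReLU, call a token *live* if every non-root node of its routed tree has at least one positive pre-activation coordinate. When σ is analytic, every token is live.

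**Theorem 4.1.** *Fix an architecture satisfying Assumption S. For Lebesgue-almost every θ, the following holds. Let μ be a token distribution that has a density and is concentrated on live tokens. For every T and ε > 0, there is η₀ > 0 such that, for all 0 < η ≤ η₀:*

*(a) Every Π ∈ Prog(T, N−1) satisfies*

$$\mu\{x:\ |\Pi(x)-\Phi_\theta(x)|<\eta\}\le\varepsilon.$$

*(b) Draw x from μ and an independent uniform label $\beta\in\{\pm1\}$, and put $y=\Phi_\theta(x)+\beta\eta$. Every program in Prog(T, N−1) predicts β from (x,y) with probability at most 1/2 + ε.*

In (b), a program predicts +1 when its output is positive and −1 otherwise. S'MoRE with a linear skip connection solves this task exactly, by computing $y-\Phi_\theta(x)$.

The threshold η₀ is uniform over the competitor's constants, so letting its weights diverge does not help. Part (a) also covers an ideal router that picks the best of M such programs for each token: apply it with ε/M.

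**Proof idea.** Restrict both models to a line in token space. A program of smooth cost k satisfies, piece by piece, an algebraic differential equation of order k and bounded degree. Such equations survive limits (Appendix B). A generic S'MoRE satisfies no equation of order below N (Appendix A).

The difficulty in the last step is that N can be far larger than P, so the gates cannot be adjusted independently. We show that the shared router can nevertheless give them rationally independent frequencies, and that the output depends on every one of them.

**Proposition 4.2.** *If σ is identity or ReLU, and φ is sigmoid, tanh or SiLU, then every $\Phi_\theta$ is computed exactly by a program of smooth cost at most N + Lh.*

Smoothness of the router is needed in Theorem 4.1. If both activations are ReLU, smooth cost $h\sum_\ell s_\ell$ suffices (Appendix C). Section 4.3 treats that case.

### 4.2 A Scaling Law

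Let cost(Φ) be the least T such that programs with at most T instructions per token converge to Φ in measure on $[0,1]^d$.

**Theorem 4.3.** *Fix L and standard activations allowed by Assumption S. As P grows, the maximum of cost(Φ) over all L-layer S'MoREs with at most P parameters is $\Theta_L(P^L)$. The lower bound is attained with the dense gate, rank-one experts and constant widths.*

For the extremal adapters, arbitrarily accurate imitation therefore requires:

- $\Omega_L(P^L)$ parameters for a conventional network of any depth;
- $\Omega_L(P^{L/L'})$ parameters for a S'MoRE with L′ < L layers and standard activations.

The second statement follows by applying the upper bound to the competitor. It shows that every additional layer raises the exponent.

When L grows, the gap becomes exponential in L. With two experts per pool, the same construction has O(L²) parameters and cost at least $(2^L-1)/2$.

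### 4.3 Finite Precision

A *polynomial family* is a sequence $(\Phi_n)$ of S'MoREs with ReLU routers and poly(n) rational parameters, each having poly(n) bits. The number of layers may grow with n. The token is (x,1), where $x\in\{0,1\}^n$. The family *decides* a language if its output is at least 2/3 on members and at most 1/3 on non-members.

A router is *parent-only* if $q_v$ depends only on the token and the last key in v.

**Theorem 4.4.** *Polynomial families decide exactly the following classes.*

| | Propagation | Routing | Class |
|---|---|---|---|
| (a) | σ = ReLU | as in Eq. (1) | PSPACE/poly |
| (b) | σ = identity | as in Eq. (1) | PP/poly |
| (c) | σ = ReLU | top-1, or parent-only | P/poly |

*In (a), it suffices to use the dense gate, two rank-one experts per pool, propagation width one, and integer weights of polynomial magnitude.*

Dense ReLU networks with polynomially many parameters and bits decide exactly P/poly. This gives the following.

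**Corollary 4.5.** *Such dense networks can reproduce the decisions of every polynomial family with σ = ReLU if and only if PSPACE ⊆ P/poly. Polynomial families with σ = identity can do so if and only if PSPACE ⊆ PP/poly.*

Zeng et al. show that linear propagation reduces to a flat mixture with suitable routing weights. Part (b) shows that computing those weights can itself be a hard counting problem. Part (c) identifies branching and conditioning on distant ancestors as the source of this power.

There is also conditional evidence that the exponent grows with L at constant margin.

**Proposition 4.6.** *For fixed k ≥ 2, a polynomial family with k+1 layers and $O_k(n^4)$ parameters, each of $O_k(\log n)$ bits, decides k-Clique on n-vertex graphs.*

Hence a simulation of all fixed-depth families by circuits of size $O_L(P^C)$, with C independent of L, would give k-Clique circuits of size $O_k(n^{4C})$ for every k.

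Finally, we make precise the barrier to a quantitative form of Theorem 4.1.

**Proposition 4.7.** *Suppose PSPACE ⊆ P/poly. Consider a dense-gated S'MoRE with standard activations and P parameters of magnitude at most $2^b$. A program with poly(P,b) instructions and smooth cost zero approximates it within $2^{-b}$ on $[-2^b,2^b]^d$.*

## 5 Conclusion

Structure gives a provable saving in parameters. With a smooth router and in real arithmetic, L layers can make P parameters as costly to imitate as Θ(P^L) ordinary ones. With ReLU activations and finite precision, polynomially many layers give exactly the power of polynomial space with advice.

**Limitations.** These results save parameters and do not save computation, since the forward pass still visits the whole tree. The error floor in Theorem 4.1 is not explicit and may be extremely small. We do not determine the exponent for fixed L at constant margin. The extremal adapters are narrower than the default widths of Zeng et al., although Theorem 4.1 holds at those widths too. We make no claim about training or benchmark accuracy. In particular, N is only 9 for two pools of four experts with fanout two.

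## Appendix A: A Generic S'MoRE Has Order at Least N

An analytic function $G:\mathbb R\to\mathbb R$ has *order at least N* if no nonzero real polynomial Q satisfies

$$Q\big(t,G(t),G'(t),\dots,G^{(N-1)}(t)\big)\equiv0.$$

### A.1 Trees with independent logits

Fix a routing tree. Give its leaves nonzero values $y_w$ that are distinct among siblings. Treat the logits $z_{v,i}$ as free variables, and define

$$R_w=y_w\ \text{ at leaves},\qquad R_v=\sum_{i\in C(v)}\mathrm{softmax}(z_v)_i\,R_{vi}.$$

Set $R_{vi}=0$ for $i\notin C(v)$.

**Lemma A.1.** *Suppose $R_v(z+\tau\gamma)=R_v(z)$ for all z and τ. Then $\gamma_u$ is a constant vector at every internal node u in the subtree of v, including v. In particular, $R_v$ is nonconstant when v is internal.*

*Proof.* We use induction on height. Letting $z_{v,i}\to+\infty$ shows that each $R_{vi}$ has the same invariance. The induction hypothesis then handles all internal nodes below v.

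Fix the lower logits so that the numbers $R_{vi}$, for i ranging over the whole pool, are not all equal. If the children are leaves, this holds by the choice of $y_w$, because the pool has at least two experts. Otherwise, some $R_{vi}$ is a nonconstant function of variables on which the others do not depend, so such a choice exists.

If $R_{vi}\ne R_{vj}$, send the other logits at v to −∞. Then $R_v$ tends to

$$\frac{e^{z_{v,i}}R_{vi}+e^{z_{v,j}}R_{vj}}{e^{z_{v,i}}+e^{z_{v,j}}},$$

which is strictly monotone in $z_{v,i}-z_{v,j}$. Hence $\gamma_{v,i}=\gamma_{v,j}$. If $R_{vi}=R_{vj}$, compare both indices with a third whose value is different. ∎

**Lemma A.2.** *If the numbers $\lambda_{v,i}$ are linearly independent over ℚ, then $G_*(t)=t\,R_\varnothing(t\lambda)$ has order at least N.*

*Proof.* The function $R_\varnothing$ is a rational function R of the N quantities $e^{z_{v,i}-z_{v,1}}$, i ≥ 2. Call these $E_1,\dots,E_N$. Along z = tλ we have $E_j(t)=e^{\nu_jt}$, where the $\nu_j$ are linearly independent over ℚ.

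The functions $t,E_1(t),\dots,E_N(t)$ are algebraically independent. Indeed, their distinct monomials are functions $t^ae^{\nu t}$ with distinct pairs (a,ν), and these are linearly independent.

Put $\vartheta_j=E_j\,\partial/\partial E_j$ and $\mathcal D=\sum_j\nu_j\vartheta_j$. These operators commute. For $H(t)=R(E(t))$, we have $H^{(a)}(t)=(\mathcal D^aR)(E(t))$.

By Lemma A.1, the rational functions $\vartheta_jR$ are linearly independent over ℝ. They remain so after substituting E(t). Linearly independent analytic functions have a nonzero Wronskian, so

$$\det\big[\vartheta_j\mathcal D^aR\big]_{0\le a<N,\ 1\le j\le N}=\det\big[\mathcal D^a\vartheta_jR\big]\not\equiv0.$$

Up to the factor $\prod_jE_j$, the left side is the Jacobian determinant of $R,\mathcal DR,\dots,\mathcal D^{N-1}R$. These N functions are therefore algebraically independent over ℝ. Since t is algebraically independent of the $E_j(t)$, the functions $H,\dots,H^{(N-1)}$ are algebraically independent over ℝ(t).

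Finally, $G_*^{(a)}=tH^{(a)}+aH^{(a-1)}$ is an invertible triangular change of generators over ℝ(t). ∎

### A.2 Independent frequencies from shared weights

Give each expert a scalar $\kappa_{\ell,i}$ and each pool a scalar $b_\ell$. Let κ(v) be the sum of the expert scalars along v. For a node v that chooses from pool ℓ, put

$$\lambda_{v,i}=\kappa_{\ell,i}\,\varphi'\big(b_\ell+\kappa(v)\big).\tag{4}$$

**Lemma A.3.** *Under Assumption S, these numbers are linearly independent over ℚ for almost every (κ,b).*

*Proof.* The zero set of a nonzero real-analytic function on Euclidean space has measure zero. There are countably many integer relations, so it suffices to show that no nontrivial one holds identically.

Suppose $\sum n_{v,i}\lambda_{v,i}\equiv0$. Differentiate with respect to $b_\ell$ and then $\kappa_{\ell,i}$. For nodes choosing from pool ℓ, the sum κ(v) involves only higher pools. We obtain

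$$\sum_v n_{v,i}\,\varphi''\big(b_\ell+\kappa(v)\big)\equiv0,$$

where v ranges over those nodes.

Fix κ so that their sums κ(v) are distinct, and take the Fourier transform in $b_\ell$. The transform of φ″ is continuous and is nonzero on some interval. On that interval, $\sum_v n_{v,i}e^{\sqrt{-1}\,\zeta\kappa(v)}$ vanishes as a function of ζ. Exponentials with distinct frequencies are linearly independent, so every $n_{v,i}$ is zero. ∎

### A.3 From one limit to almost every adapter

A *pattern* p consists of a routing tree and, if σ is ReLU, a nonzero diagonal 0/1 mask at each non-root node. Define $\Phi_{\theta,p}$ by Eqs. (1) and (2), using this fixed tree and replacing each ReLU by its mask.

This function is real-analytic in (θ,x) on the whole space. There are finitely many patterns, and at every live token $\Phi_\theta$ agrees with one of the $\Phi_{\theta,p}$. Write x = (t,x′).

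**Proposition A.4.** *For each pattern p and almost every (θ,x′), the function $G(t)=\Phi_{\theta,p}(t,x')$ has order at least N.*

*Proof.* **A limiting adapter.** Set x′ = 0 and choose (κ,b) as in Lemma A.3. For δ ≠ 0, define parameters θ(δ) as follows.

The key of expert (ℓ,i) is $\kappa_{\ell,i}$ times the first basis vector. The first coordinate of $x_{\rm down}$ is t. Two hidden units in each router then suffice to produce

$$z_{v,i}=\kappa_{\ell,i}\,\frac{\varphi(b_\ell+\kappa(v)+\delta t)-\varphi(b_\ell+\kappa(v))}{\delta}.$$

This extends analytically to δ = 0, where it equals $\lambda_{v,i}t$.

Let $B_0^iA_0^ix=\delta a_it\,\mathbf 1$, with scalars $a_i$ chosen below. Set all other expert matrices to zero. Let c and all $W_\ell$ have every entry equal to one.

The output is analytic in (δ,t) and vanishes at δ = 0. Dividing by δ and letting δ → 0 therefore gives convergence, with all derivatives uniformly on [0,1], to

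$$t\,R_\varnothing(t\lambda),\qquad y_w=\rho_w\,a_{i(w)}.$$

Here i(w) is the last expert of the leaf w. For analytic σ, the factor is $\rho_w=\sigma'(0)^L\prod_{\ell=1}^Ld_\ell$. For ReLU, it is the product of the traces of the masks along w. In both cases $\rho_w\ne0$.

Choose the $a_i$ so that the $y_w$ are nonzero and distinct among siblings. By Lemma A.2, the limit has order at least N.

**Genericity.** Fix a degree D. Consider all monomials of degree at most D in $t,G,\dots,G^{(N-1)}$. Their Gram determinant in $L^2[0,1]$ is real-analytic in (θ,x′).

The corresponding determinant for the limit above is positive. It is therefore positive for $\delta^{-1}\Phi_{\theta(\delta),p}(t,0)$ when δ is small. Multiplying G by a nonzero constant only rescales the monomials. Thus the determinant is not identically zero as a function of (θ,x′), and its zero set is null.

Taking the union of these null sets over D proves the claim. ∎

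## Appendix B: Proof of Theorem 4.1

**Facts from o-minimality.** There is an o-minimal expansion of the real field in which exp, erf and all restricted analytic functions are definable, namely the Pfaffian closure of $\mathbb R_{\rm an}$ (Speissegger, 1999). We use two standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

1. A definable family of nonempty sets has a definable choice function.
2. Given a definable family of partial functions of one variable and an integer r, there is a constant K with the following property. After removing at most K points, each domain is a union of at most K open intervals, on each of which the function is $C^r$ and its first r derivatives have constant sign.

### B.1 Decision boundaries of programs

Consider programs in Prog(T,N−1) with two inputs (t,y). Append a test of the output's sign, so that different predictions reach different leaves. Once the constants are replaced by a vector ω of variables, only finitely many program shapes remain.

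Call a value a *guard* if an instruction tests it, divides by it, or takes its logarithm or square root.

Fix a shape and one such instruction. Let Ω be the set of (ω,t,y) on which all earlier operations along its path are defined, ignoring the outcomes of tests. This set is open and definable, and the earlier values are analytic on it.

Let $\xi_1,\dots,\xi_k$ be the outputs of the earlier smooth instructions, together with $e^{-u^2}$ for each instruction erf(u). Then k ≤ N−1.

**Lemma B.1.** *There is a ring $\mathcal A=\mathbb R[\omega,t,y,\Xi_1,\dots,\Xi_k,1/\Delta]$, with Δ a polynomial, that has the following properties under the substitution Ξ = ξ:*

- *Δ is nowhere zero on Ω.*
- *Every earlier value is represented by an element of $\mathcal A$.*
- *The operators $\partial_t,\partial_y$ are represented by derivations of $\mathcal A$.*

*Proof.* Proceed along the path. For a division by u or an instruction log u, multiply Δ by the numerator of u. For a square root, multiply Δ by the new variable. These factors do not vanish on Ω.

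The derivative of each new variable belongs to the enlarged ring, by

$$(e^u)'=e^uu',\qquad(\log u)'=u'/u,\qquad(\sqrt u)'=u'/(2\sqrt u),$$

$$(e^{-u^2})'=-2uu'e^{-u^2},\qquad(\operatorname{erf}u)'=\tfrac2{\sqrt\pi}e^{-u^2}u'.$$

Use these expressions to extend the two derivations. ∎

**Lemma B.2.** *There is a finite list of functions ψ(ω,t,y), depending only on T and N, each represented in one of these rings, with the following property. If a program is defined at $(t,y_-)$ and $(t,y_+)$ and makes different predictions there, then some ψ in the list and some $y\in[y_-,y_+]$ satisfy*

$$(\omega,t,y)\in\Omega,\qquad\psi(\omega,t,y)=0,\qquad\partial_y\psi(\omega,t,y)\ne0.$$

*Proof.* Let u be a guard. Its ring is Noetherian, so the ideal generated by all $\partial_y^ju$ is generated by those with j ≤ J, for some J. If these vanish at a point, all y-derivatives of u vanish there. Put $\partial_y^ju$ in the list for every j < J, every guard and every shape.

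Now follow the path taken at $(t,y_-)$. Stop at the first instruction that is either a test whose outcome varies on $S=[y_-,y_+]$, or a division, logarithm or square root whose guard vanishes somewhere on S.

Until this happens, all operations are defined and analytic along S. In particular, a nonvanishing argument that is positive at $y_-$ stays positive. We must stop somewhere, since the endpoints reach different leaves.

The guard u at the stopping instruction is analytic along S, has a zero there, and is not identically zero. Its first nonzero y-derivative at that zero has order j+1, with 0 ≤ j < J. Take $\psi=\partial_y^ju$. ∎

**Lemma B.3.** *For each ψ in the list there is a degree D with the following property. Fix ω, and let g be a $C^1$ function on an interval. Suppose its graph lies in Ω and satisfies ψ = 0 and $\partial_y\psi\ne0$. Then*

$$Q\big(t,g,g',\dots,g^{(k)}\big)\equiv0$$

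*for some nonzero polynomial Q of degree at most D.*

*Proof.* Along the graph, differentiation with respect to t acts as

$$\partial_t-\frac{\partial_t\psi}{\partial_y\psi}\,\partial_y.$$

By Lemma B.1, the k+2 functions $t,g,\dots,g^{(k)}$ are therefore represented by fractions $P_j/H$. The polynomials $P_j,H$ in (ω,t,y,Ξ) depend only on ψ, and H does not vanish along the graph.

Let V be the numerator of ψ, and let e ≥ 1 bound the degrees of V, H and the $P_j$. After fixing ω, these are polynomials in the k+2 variables (t,y,Ξ). The polynomial V remains nonzero, since otherwise $\partial_y\psi$ would vanish.

The map $Q\mapsto H^DQ((P_j/H)_j)$ is linear. It sends polynomials of degree at most D to polynomials of degree at most eD. In the target space, the multiples of V have codimension at most

$$\binom{eD+k+2}{k+2}-\binom{eD-e+k+2}{k+2}=O(D^{k+1}).$$

The source has dimension $\binom{D+k+2}{k+2}$, which is larger for some D independent of ω. Some nonzero Q therefore maps to a multiple of V. Along the graph V = 0 and H ≠ 0, which gives the required equation. ∎

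### B.2 Passing to the limit

**Proposition B.4.** *Let G be analytic and of order at least N, and let I be a compact interval. Let E(Π,η) be the set of t ∈ I at which Π is defined on both points (t,G(t) ± η) and makes different predictions. Then*

$$\sup_{\Pi\in\mathrm{Prog}(T,N-1)}\mathrm{Leb}\big(E(\Pi,\eta)\big)\longrightarrow0\qquad\text{as }\eta\to0.$$

*Proof.* Suppose there are $\Pi_n$ and $\eta_n\to0$ whose sets have measure bounded below. By Lemma B.2 and the pigeonhole principle, we may pass to a subsequence with one program shape and one function ψ such that the following sets also have measure bounded below:

$$E_n=\{t\in I:\ \exists y,\ (\omega_n,t,y)\in\Omega,\ |y-G(t)|\le\eta_n,\ \psi=0,\ \partial_y\psi\ne0\}.$$

These sets belong to one definable family, with parameters (ω,η). By the first o-minimality fact, choose witnesses $y=g_n(t)$ from one definable family of functions.

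Apply the second fact to $g_n-G$ with r = N. Each $E_n$ contains an interval, of length bounded below, on which $g_n$ is $C^N$ and $(g_n-G)^{(j)}$ is monotone for all j < N. After passing to a further subsequence, these intervals contain a common open interval I′.

We have $g_n-G\to0$ uniformly on I′. If a function u has monotone derivative on [t−δ,t+δ], the mean value theorem gives

$$|u'(t)|\le\frac2\delta\sup_{[t-\delta,t+\delta]}|u|.$$

Induction now shows that $g_n^{(j)}\to G^{(j)}$ uniformly on compact subsets of I′, for every j < N.

By Lemma B.3, $Q_n(t,g_n,\dots,g_n^{(k)})=0$ on I′, where k ≤ N−1 and the nonzero polynomials $Q_n$ have bounded degree. Normalize their coefficient vectors to have length one, and take a convergent subsequence. Its limit Q is nonzero and satisfies

$$Q\big(t,G,\dots,G^{(k)}\big)=0$$

on I′. By analyticity this holds on ℝ, contradicting the order of G. ∎

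### B.3 Completing the proof

By Proposition A.4 and Fubini's theorem, almost every θ has the following property: for almost every x′ and every pattern p, the function $\Phi_{\theta,p}(\cdot,x')$ has order at least N. Fix such a θ.

Take any sequence $\Pi_n\in\mathrm{Prog}(T,N-1)$ and $\eta_n\to0$. Let $A_n$ be the set of live tokens x for which $\Pi_n$ labels both points $(x,\Phi_\theta(x)\pm\eta_n)$ correctly.

Fix a > 0 and a typical x′. Treating x′ as constants gives programs with inputs (t,y). The slice of $A_n$ with t ∈ [−a,a] lies in the union, over the finitely many patterns, of the sets in Proposition B.4. Its measure therefore tends to zero.

Dominated convergence gives $\mathrm{Leb}(A_n\cap[-a,a]^d)\to0$. Since a is arbitrary and μ has a density, $\mu(A_n)\to0$. The sequence was arbitrary, so this convergence is uniform over programs.

The accuracy of $\Pi_n$ is at most $\tfrac12+\tfrac12\mu(A_n)$, which proves (b).

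For (a), apply the same conclusion to $y-\Pi(x)$, which lies in Prog(T+1,N−1). This program labels both points correctly whenever $|\Pi(x)-\Phi_\theta(x)|<\eta$. ∎

## Appendix C: Proofs of Proposition 4.2 and Theorem 4.3

**Proposition 4.2.** At node v, hidden unit j of router ℓ has pre-activation $u_{\ell,j}^\top x+c_{v,j}$. The vector $u_{\ell,j}$ does not depend on v.

Compute the Lh values $\exp(u_{\ell,j}^\top x)$ once. On each branch of the program, the current node v is known, so $c_{v,j}$ and $e^{c_{v,j}}$ are constants. Sigmoid, tanh and SiLU are rational functions of their argument and its exponential. All logits can therefore be computed by arithmetic.

Each softmax over $s_\ell$ experts takes $s_\ell-1$ further exponentials, for a total of N. Selection and propagation take none. ∎

If the router uses ReLU instead, write $z_{v,i}=\text{const}+\sum_jw_{\ell,i,j}\,\mathrm{ReLU}(u_{\ell,j}^\top x+c_{v,j})$. On each branch, $e^{z_{v,i}}$ is a constant times a product of some of the values $\exp(w_{\ell,i,j}u_{\ell,j}^\top x)$. There are $h\sum_\ell s_\ell$ such values, as claimed in Section 4.1.

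**Theorem 4.3, upper bound.** Compute $x_{\rm down}$ and all vectors $B_\ell^iA_\ell^ix$ in O(P) operations. The routed tree has at most $LP^{L-1}$ internal nodes.

At each internal node, routing and softmax take O(P) operations. Selection takes $O(s_\ell)$ comparisons (Blum et al., 1973). Forming the node's message and adding it to its parent takes O(P) operations. If its children are leaves, their messages take $O(s_0d_1)=O(P)$ operations together. The total is $O(LP^L)$.

**Theorem 4.3, lower bound.** Use s experts per pool and the dense gate. Set h = 2 and all other dimensions to one. This architecture has 3Ls + O(L²) parameters, and $N=s^L-1$.

Choose θ with positive entries outside the exceptional set of Theorem 4.1. Every token in (0,1] is live. A program with T instructions has smooth cost at most 2T, so part (a) gives

$$\mathrm{cost}(\Phi_\theta)\ge(s^L-1)/2.$$

Taking s as large as the budget allows gives $\Omega_L(P^L)$. ∎

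## Appendix D: Proofs for Section 4.3

### D.1 Upper bounds in Theorem 4.4

Supply the weights as advice. Given a token and a node, its logits are rationals computable exactly in polynomial time. The same is therefore true of C(v).

Replace each softmax weight by a dyadic number in [0,1] within δ of it. This takes time polynomial in the input length and log(1/δ).

Choose $K=2^{\mathrm{poly}(n)}$ bounding all $s_\ell$, $\|W_\ell\|_{\infty\to\infty}$, $\|B_\ell^iA_\ell^ix\|_\infty$ and $\|c\|_1$. By induction, both the exact and rounded states at height j have norm at most $X_j=(2K^2)^j$. Since σ is 1-Lipschitz, their difference satisfies

$$e_j\le\delta X_j+K^2e_{j-1},\qquad\text{and hence}\qquad e_j\le j\delta X_j.\tag{5}$$

Thus $\delta=2^{-\mathrm{poly}(n)}$ makes the output error smaller than 1/6, and it suffices to compare the rounded output with 1/2. The rounded states have polynomial bit length, because denominators grow by a fixed factor of polynomial bit length at each level.

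**(a)** Depth-first evaluation stores one partial sum per level, and so uses polynomial space.

**(b)** When σ is the identity, the output expands as a sum over the non-root nodes of the routed tree. Each term is a product of gate weights along a path and a scalar of the form $c^\top W\cdots WBAx$.

Given a candidate path, both its membership in the tree and its term are computable in polynomial time. After clearing a common denominator, the sum is a GapP function. Comparing it with a threshold is a PP predicate (Fenner et al., 1994).

**(c)** With top-1 routing, the tree is a path. With parent-only routing, induction shows that $x_v$ depends only on the token, the level and the last expert of v. In both cases there are polynomially many states to compute.

### D.2 Lower bounds in Theorem 4.4

**Evaluating a formula at the bottom of the tree.** Let $\chi(x,y_1,\dots,y_q)$ be a 3-CNF. Use the dense gate and propagation width one, and let $x_{\rm down}$ be the whole token.

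Assign one pool to each $y_j$, in top-down order. Its two experts have keys 0 and 1. Set the queries for these pools to zero, so that both gate weights equal 1/2. A path through the pools is an assignment y, which the bottom router receives through the ancestor keys.

Give that router one hidden unit per clause, computing

$$\mathrm{ReLU}\big(1-\text{sum of the clause's literals}\big).$$

The sum U of these units is the number of violated clauses.

Pool 0 has two experts. Using the constant token coordinate, one outputs 1 and the other outputs 0. Give them keys 1 and 0, respectively, and use the query M(1−2U), with M = q+2. The state at the end of assignment y is

$$\mathrm{sigmoid}\big(M(1-2U)\big),$$

which is within $e^{-M}$ of the truth value of χ(x,y).

**(a)** For a language in PSPACE/poly, the construction of Stockmeyer and Meyer (1973), with the advice fixed and the input bits left free, gives a polynomial-size χ such that membership is equivalent to

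$$\forall y_1\,\exists y_2\cdots\forall y_{q-1}\,\exists y_q\ \chi(x,y).$$

Dummy variables make the prefix strictly alternating.

Add one more pool at the top, with zero logits and keys that are ignored. A node that has assigned all q variables sends the message $\mathrm{ReLU}(x_v)=x_v$. Every higher non-root node sends $\mathrm{ReLU}(1-2x_v)$. The latter is obtained with constant expert output 1 and W = −2.

Since $x_v$ is the average of two messages a and a′, this message equals $\mathrm{ReLU}(1-a-a')$. On Boolean inputs it is their NOR. Two consecutive NOR levels compute ∀∃. Both children of the root therefore compute the quantified formula, and the root returns their average.

Each NOR level at most doubles the error. The final error is at most $2^qe^{-M}<1/3$. All weights are integers of polynomial magnitude.

**(b)** For a language in PP/poly, the parsimonious Cook–Levin reduction gives a polynomial-size χ and an integer τ such that membership is equivalent to $\#\chi(x)\ge\tau$. Here $\#\chi(x)$ counts satisfying assignments y.

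Use identity σ, no extra pool, and W = 1 throughout. Let the top experts output $-(\tau-1)2^{-q}$, and let the other experts above pool 0 output zero. With $c=2^q$, the output is within $2^qe^{-M}<1/3$ of $\#\chi(x)-\tau+1$. This decides the language.

**(c)** Take a polynomial-size layered circuit of NOR gates and identity wires. Use two identical experts per pool, zero logits and fanout one. The resulting router is both top-1 and parent-only.

The bottom experts copy the input. Each later pool computes one circuit layer, using $\mathrm{ReLU}(1-a-a')$ and $\mathrm{ReLU}(a)$. Doubling each $W_\ell$ and c compensates for the gate weight 1/2. ∎

### D.3 Proof of Proposition 4.6

Let x be the adjacency matrix, with zero diagonal. Use k pools of n experts, with one-hot keys and uniform dense gates. A path selects k vertices, and the bottom router sees the indicators $y_{a,u}$ that position a holds vertex u.

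Apply the bottom construction of D.2 to the clauses

$$\neg y_{a,u}\ \vee\ \neg y_{b,w}\ \vee\ x_{uw}\qquad(a<b,\ u,w\in[n]).$$

They are all satisfied exactly when the selected vertices form a clique.

Set the upper experts to zero, W = 1, $c=n^k$ and $M=\lceil k\ln n\rceil+2$. All states are nonnegative, so σ may be ReLU or the identity. The output is within 1/3 of the number of ordered k-cliques. The token, router input and router hidden layer all have dimension $O_k(n^2)$, giving $O_k(n^4)$ parameters. ∎

### D.4 Proof of Proposition 4.7

On the stated range, all intermediate values have magnitude $2^{\mathrm{poly}(P,b)}$. Softmax and the standard activations are Lipschitz with absolute constants, and can be evaluated to polynomially many bits in polynomial time. The dense gate makes no discrete selection.

The induction used for Eq. (5) therefore shows that rounding the weights, the token and every intermediate value to poly(P,b) bits changes the output by at most $2^{-b}$. Depth-first evaluation computes the rounded output in polynomial space.

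If PSPACE ⊆ P/poly, each bit of this output has a Boolean circuit of size poly(P,b). A program can extract the required token bits by comparisons, simulate these circuits by arithmetic, and assemble the result. It uses no smooth instruction. ∎
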